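\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Only Harmonic Oscillators Forget:\\ Rigidity of Hamiltonian Generative Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian generative flows noise a data point by giving it a Gaussian velocity and moving it in a force field. To generate samples, one needs a terminal location whose law is known without knowing the data. A harmonic oscillator achieves this exactly, and it has been left open how to achieve it with the nonlinear force fields of physics. We prove that, for time-independent Lipschitz $C^1$ forces, it cannot be achieved: in every dimension and at every finite time, a flow that forgets its initial location is a harmonic oscillator. For conservative forces, including all polynomial potentials bounded below, the obstruction is local: forgetting the data in an open ball forces the potential to be quadratic on that ball. In particular, among these targets, ideal Hamiltonian Monte Carlo produces independent samples only for Gaussians. We also prove a sharp information inequality. Below an explicit time horizon, the mutual information between the initial and terminal locations is at least the deficit of the Boltzmann distribution in Stam's inequality. For independent anharmonic coordinates, this bound grows linearly with the dimension.
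\end{abstract}

\section{Introduction}
Generative models that reverse a noising process need that process to end in a known distribution, whatever data it started from. Diffusion models and flow matching arrange this by combining the data linearly with Gaussian noise \cite{song,lipman}. Holderrieth, Xu and Jaakkola \cite{hxj} proposed a much larger design space, called \emph{Hamiltonian generative flows} (HGFs). A data point receives a random velocity and then follows Newton's equation in a force field $F$. For any $F$, a regression problem yields an ODE that reverses the evolution of the locations. This suggests building the known forces of a molecule or a lattice model into the generative process.

The difficulty is the terminal distribution. For $F(x)=-\alpha^2x$, a quarter period exchanges location and velocity, so the terminal location is exactly Gaussian. For more complex forces no such statement was available, and \cite{hxj} closes by naming this as a challenge for domain-specific models. The same question arises in sampling. One step of ideal Hamiltonian Monte Carlo (HMC) \cite{duane,neal} can turn any starting point into an exact sample of an isotropic Gaussian. For which other targets is this possible?

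The answer is not evident from the equations of motion. Only the \emph{law} of the terminal location must be independent of the starting point, and many nonlinear maps send a Gaussian to the same law. Moreover, over long times a nonlinear flow can fold phase space, so that many velocities lead to the same location.

We show that none of this freedom can be used. Our contributions are the following.
\begin{enumerate}
\item \textbf{Classification:} A time-independent Lipschitz $C^1$ force field has a data-independent terminal law if and only if it is a harmonic oscillator stopped at an odd number of quarter periods in each mode. We assume neither a potential, nor convexity, nor a bound on the time (Section~\ref{sec:global}).
\item \textbf{Local rigidity:} A conservative force can erase the data only in regions where it is affine. This applies to bounded data and to superquadratic potentials, and it characterizes the targets for which HMC samples independently (Section~\ref{sec:local}).
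\item \textbf{A sharp memory inequality:} We bound the information retained by the flow from below by the non-Gaussianity of the Boltzmann distribution, with equality for all Gaussians (Section~\ref{sec:memory}).
\item \textbf{Long times and force schedules:} We show that waiting longer does not help for confining potentials, and that time-dependent forces with regular tails cannot deliver non-Gaussian priors (Section~\ref{sec:beyond}).
\end{enumerate}

\section{Background}
\subsection{Hamiltonian Generative Flows}
Let $\gamma$ denote both the law $\mathcal N(0,\mathbf I_d)$ and its density. Given a data distribution $\pi_0$ on $\R^d$, draw $x_0\sim\pi_0$ and $v_0\sim\gamma$ independently, and solve
\begin{equation}\label{eq:newton}
\dot x_t=v_t,\qquad \dot v_t=F(x_t).
\end{equation}
Unless stated otherwise, $F$ is $C^1$ and time-independent, and all solutions exist for all times. We write $\varphi_t(x_0,v_0)=(x_t,v_t)$ for the flow and $\pi_t$ for the law of $x_t$. The flow preserves Lebesgue measure on $\R^{2d}$. If $F=-\nabla U$, it also preserves the energy $H(x,v)=U(x)+\frac12|v|^2$. When $e^{-U}$ is integrable, we call $p\propto e^{-U}$ the Boltzmann distribution. The law $p\otimes\gamma$ is then stationary.

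The velocity predictor $\E[v_t\mid x_t=x]$ generates the path $(\pi_t)$ \cite{hxj}. An HGF draws a point from a prior $q$ and follows this vector field from time $T$ back to time $0$. Suppose that the predictor is learned perfectly and that its flow is invertible. The output law $\hat\pi_0$ then satisfies
\[
\KL(\pi_0\|\hat\pi_0)=\KL(\pi_T\|q),
\]
and likewise for total variation. A mismatch between $\pi_T$ and $q$ is therefore an error that fitting the velocity predictor cannot remove.

\subsection{Stam's Inequality}
Let $p$ be a density with finite second moment, entropy $h(p)=-\E_p\log p$, and finite Fisher information matrix $J(p)=\E_p[\nabla\log p\,\nabla\log p^{\top}]$. Its \emph{Stam deficit} is
\begin{equation}\label{eq:stam}
\Delta(p)=h(p)+\tfrac12\log\det\frac{J(p)}{2\pi e}.
\end{equation}
It is invariant under invertible affine maps and additive over independent coordinates. In coordinates where $J(p)=\mathbf I_d$, it equals the deficit in the Gaussian logarithmic Sobolev inequality. Thus $\Delta(p)\ge0$ \cite{stam}, with equality if and only if $p$ is Gaussian \cite{carlen}.

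\section{Forgetting and Time Reversal}\label{sec:setup}
\paragraph{Forgetting.} Let $P_T(x,\cdot)$ be the law of $x_T$ when $x_0=x$. We say that the flow \textbf{forgets} a set $\Omega\subseteq\R^d$ at time $T$ if $P_T(x,\cdot)$ is the same for all $x\in\Omega$. Equivalently, a single prior $q$ equals $\pi_T$ for every data distribution on $\Omega$. This is the exact, data-independent form of condition (C2) in \cite{hxj}.

\paragraph{The reversal map.} Our main tool is the map that runs the flow and then reverses the velocity:
\[
\sigma(x_0,v_0)=(x_T,-v_T),\qquad \sigma(x,v)=:(X_x(v),W_x(v)).
\]
Thus $P_T(x,\cdot)$ is the image of $\gamma$ under $X_x$. Reversing the velocity conjugates $\varphi_s$ to $\varphi_{-s}$, which gives
\begin{equation}\label{eq:inv}
\sigma\circ\sigma=\mathrm{id},\qquad \sigma\circ\varphi_s=\varphi_{-s}\circ\sigma .
\end{equation}
The map $\sigma$ is $C^1$, preserves Lebesgue measure, and preserves $H$ if $F=-\nabla U$. If $F$ is Lipschitz, Gr\"onwall's inequality shows that $\sigma$ is Lipschitz, and we denote its Lipschitz constant by $\kappa$. Differentiating the second identity in \eqref{eq:inv} at $s=0$ gives
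\begin{equation}\label{eq:shift}
\partial_wX_y(w)\,F(y)=-W_y(w)-\partial_yX_y(w)\,w .
\end{equation}
This identity is where time-independence enters. It says that a change of the initial velocity in the direction of the force acts almost like a shift of time.

\section{Force Fields That Forget}
\subsection{Classification}\label{sec:global}
\begin{theorem}\label{thm:global}
Let $d\ge1$ and $T>0$, and let $F:\R^d\to\R^d$ be $C^1$ and Lipschitz. The following are equivalent.
\begin{enumerate}
\item \textbf{Data-independent prior:} The flow forgets $\R^d$ at time $T$.
\item \textbf{Harmonic oscillator:} $F(x)=-A(x-\bar x)$ for some $\bar x\in\R^d$ and a diagonalizable matrix $A$ with eigenvalues $\alpha_1^2,\dots,\alpha_d^2$, where every $\alpha_iT$ lies in $\{\frac\pi2,\frac{3\pi}2,\frac{5\pi}2,\dots\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:global} and has three stages. First, a critical point of $X_x$ would make the terminal density unbounded. Together with a degree argument, this shows that any two locations are joined by exactly one trajectory of duration $T$. Second, we release particles from far away. By \eqref{eq:shift}, their terminal location becomes an affine function of one component of the initial velocity, and this makes the prior Gaussian. Third, time reversal shows that $\sigma$ preserves a quadratic energy. Differentiating this conservation law along fast trajectories shows that $F$ is affine.

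In the situation of Theorem~\ref{thm:global},
\[
x_t=\bar x+\cos(tA^{1/2})(x_0-\bar x)+A^{-1/2}\sin(tA^{1/2})\,v_0 .
\]
Hence \textbf{every such HGF with an exact prior is a linear Gaussian noising of the data}, with a matrix-valued schedule. If the Lipschitz constant $L$ of $F$ satisfies $T\sqrt L<3\pi/2$, then $A=(\pi/2T)^2\mathbf I_d$. The only remaining model is then the Oscillation HGF of \cite{hxj}, up to translation.

\subsection{Local Rigidity}\label{sec:local}
Data usually occupy a bounded region, so one might hope to forget only that region. Physical potentials also tend to grow faster than quadratically. The next theorem covers both situations. Call a potential \emph{admissible} if $U=U_0+U_1$, where $U_0$ is a polynomial bounded below and $U_1$ is $C^2$ with bounded Hessian. Either summand may vanish. Energy conservation shows that the flow of an admissible potential exists for all times.

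\begin{theorem}\label{thm:local}
Let $U$ be admissible, let $F=-\nabla U$, and let $\Omega\subseteq\R^d$ be nonempty, open and connected. If the flow forgets $\Omega$ at some time $T>0$, then $\deg U_0\le2$, and $U$ agrees on $\Omega$ with a strictly convex quadratic polynomial.
\end{theorem}

No assumption is made on the terminal law, and $e^{-U}$ need not be integrable. The proof is in Appendix~\ref{app:local}. Its additional step shows that forgetting a small ball constrains the flow on the entire space: a particle started \emph{anywhere} with a Gaussian velocity lands in that ball with probability bounded below.

\begin{corollary}\label{cor:hmc}
Let $p\propto e^{-U}$ with $U$ admissible. Consecutive states of stationary ideal HMC with integration time $T>0$ are independent if and only if $p$ is Gaussian and the eigenvalues $\alpha_i^2$ of its precision matrix satisfy $\cos(\alpha_iT)=0$. If $U$ is real-analytic, the same condition is necessary and sufficient for forgetting any one open ball.
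\end{corollary}

The conclusion of Theorem~\ref{thm:local} is also stable under small errors.

\begin{corollary}\label{cor:stable}
Fix an open ball $\Omega\subset\R^d$ and $L,T_0,\eta>0$. There is $\varepsilon>0$ with the following property. Let $|\nabla U(0)|\le L$, let $\nabla^2U$ be bounded by $L$ and $L$-Lipschitz, and let $T\le T_0$. If $\TV(P_T(x,\cdot),P_T(x',\cdot))\le\varepsilon$ for all $x,x'\in\Omega$, then $\|\nabla^2U(x)-\nabla^2U(x')\|\le\eta$ for all $x,x'\in\Omega$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{How Much an Anharmonic Flow Remembers}\label{sec:memory}
The preceding proofs use trajectories of very high energy, and the constant in Corollary~\ref{cor:stable} is not explicit. We now show that the failure to forget is already substantial for typical points of the Boltzmann distribution.

\begin{theorem}[Memory inequality]\label{thm:memory}
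Let $U$ be $C^2$ with bounded Hessian and $\nabla^2U\preceq L\mathbf I_d$. Suppose that $p\propto e^{-U}$ is a probability density with finite second moment, and let $\alpha_1^2,\dots,\alpha_d^2$ be the eigenvalues of $J(p)$, with $\alpha_i>0$. For $F=-\nabla U$, $x_0\sim p$ and $0<T<\pi/\sqrt L$, the mutual information satisfies
\begin{equation}\label{eq:memory}
I(x_0;x_T)\ \ge\ \Delta(p)+\sum_{i=1}^d\log\frac1{\sin(\alpha_iT)}\ \ge\ \Delta(p).
\end{equation}
The first inequality is an equality for every Gaussian $p$ and every such $T$.
\end{theorem}

The proof is in Appendix~\ref{app:memory}. It rests on the fact that $\log\det\partial_vX_x$ is a concave functional of the Hessian of $U$ along the trajectory. By stationarity, the mean of this Hessian is $J(p)$ at all times.

The two terms in \eqref{eq:memory} have different roles. The sum measures how far the frequencies are from a quarter turn, and it can be removed by tuning $T$ and a mass matrix, provided the tuned time is in the allowed range. A constant mass matrix amounts to a linear change of coordinates, so \textbf{it leaves the term $\Delta(p)$ unchanged}. For generative modeling, every candidate prior $q$ satisfies
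\[
\sup_x\KL(P_T(x,\cdot)\|q)\ \ge\ \int\KL(P_T(x,\cdot)\|q)\,p(dx)=I(x_0;x_T)+\KL(p\|q)\ \ge\ \Delta(p).
\]
By lower semicontinuity of $\KL$, the same bound holds for the supremum of $\KL(\pi_T\|q)$ over smooth data distributions.

\section{Long Times and Time-Dependent Forces}\label{sec:beyond}
The zero force field forgets only in the limit $T\to\infty$. One might expect a confining potential to do the same, with the Boltzmann distribution as its prior. Energy conservation prevents this, by the classical argument of Mazur \cite{mazur}.

\begin{proposition}\label{prop:long}
Let $F=-\nabla U$ with $U\in C^2$ and $e^{-U}$ integrable. There is no probability measure $q$ such that $P_t(x,\cdot)\to q$ weakly for every $x$ as $t\to\infty$.
\end{proposition}

One may also let the force depend on time. Nonlinear examples then exist (Section~\ref{sec:examples}). However, under a regularity condition at infinity, they offer no new priors, even approximately.

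\begin{proposition}\label{prop:time}
Let $F(x,t)$ and $D_xF(x,t)$ be continuous on $\R^d\times[0,T]$, with $D_xF$ bounded. Suppose that, for each $t$,
\[
\sup_{|u|\le1}\|D_xF(x+u,t)-D_xF(x,t)\|\to0\qquad\text{as }|x|\to\infty .
\]
Then every probability measure $q$ satisfies $\sup_x\TV(P_T(x,\cdot),q)\ge\inf_G\TV(G,q)$, where $G$ ranges over all Gaussian laws, including degenerate ones.
\end{proposition}

The proofs are in Appendix~\ref{app:beyond}.

\section{Related Work}
\paragraph{Generative models with second-order dynamics.} HGFs and the oscillator example are due to \cite{hxj}. Critically damped Langevin diffusion \cite{cld} uses linear dynamics in phase space. The closest result to ours is the one-pass thermalization theorem of Souveton \cite{souveton}: if the arrival location is independent of the starting location, then its law is the Gibbs distribution of the potential. Step 1 of Appendix~\ref{app:local} is a local version of that statement and uses the same three symmetries. Our theorems determine when its hypothesis can hold in Euclidean space. Lagrangian flow matching \cite{lfm} imposes both endpoint distributions and is therefore not subject to our obstruction. Tsimpos, Sharp and Marzouk \cite{tsm} prove impossibility results for a different property, the straightness of flows with independent endpoints.

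\paragraph{Dependence along Markov chains.} Upper bounds on the mutual information between iterates are known for Langevin algorithms \cite{lmw} and for unadjusted HMC \cite{bmw}. With repeated velocity refreshment, Hamiltonian dynamics converges at accelerated rates for log-concave targets \cite{msww}. Lower bounds such as \cite{cv,lst} exhibit particular hard targets. Theorem~\ref{thm:memory} instead gives a positive lower bound for each non-Gaussian target in its class.

\paragraph{Rigidity in mechanics and geometry.} Our results are in the tradition of Hopf's theorem on surfaces without conjugate points \cite{hopf} and its analogues for Newton's equations \cite{bialy}. Those results assume that orbits have no conjugate points. Here the hypothesis concerns a probability law at a single time, and conjugate points at earlier times are allowed. Averaging Jacobi determinants over an invariant measure is familiar from the Berger--Kazdan approach to Wiedersehen manifolds \cite{besse}. The determinant identity in Appendix~\ref{app:memory} is the discrete Gelfand--Yaglom formula \cite{gy}.

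\section{Examples}\label{sec:examples}
\paragraph{Lattice double wells.} The potential $U(x)=\sum_i(x_i^2-1)^2+\sum_{i\sim j}(x_i-x_j)^2$ is admissible and has degree four. By Theorem~\ref{thm:local}, its flow forgets no open set at any time.

\paragraph{High dimensions.} Let $U(x)=\sum_{i=1}^du(x_i)$, where $u$ is admissible and not quadratic, and fix any $T>0$. By Theorem~\ref{thm:local}, two points $a,a'\in\R$ have different one-dimensional terminal laws. Let $\beta<1$ be the Hellinger affinity of these laws. The data points $(a,\dots,a)$ and $(a',\dots,a')$ then have terminal laws at total variation distance at least $1-\beta^d$. If $u$ and $T$ also satisfy the assumptions of Theorem~\ref{thm:memory}, and $p_1\propto e^{-u}$, the flow retains at least $d\,\Delta(p_1)$ nats.

\paragraph{Time-independence is necessary in Theorem~\ref{thm:global}.} Take $T=5\pi/2$ and
\[
\ddot x_1=-x_1,\qquad \ddot x_2=-x_2+\big(b(t)-b(t-2\pi)\big)\sin x_1,
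\]
where $b$ is a smooth bump supported in $(0,\pi/2)$. Since $x_1$ is $2\pi$-periodic, the two pulses cancel in the variation of constants formula, and the terminal location equals the initial velocity. This nonlinear flow forgets $\R^2$.

\section{Conclusion}
For regular time-independent forces and independent Gaussian velocities, the harmonic oscillator is the only HGF with an exact data-independent prior at finite time. A model built on nonlinear physical forces must therefore change another ingredient. It can couple the velocity to the data, refresh the velocity, vary the force in time, or fit the prior to the data.

Several questions remain. Our results do not cover singular potentials such as Lennard-Jones, or non-Gaussian velocities. For non-analytic potentials, we have not shown that forgetting a ball makes the force affine outside that ball. Finally, the explicit bound \eqref{eq:memory} requires $T<\pi/\sqrt L$. We do not know how small the memory of a chaotic flow can become at later times.

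\begin{thebibliography}{99}
\small
\bibitem{besse} A. L. Besse. \emph{Manifolds All of Whose Geodesics Are Closed}. Springer, 1978.
\bibitem{bialy} M. Bialy. On Newton equations which are totally integrable at infinity. arXiv:1505.07971, 2015.
\bibitem{bmw} N. Bou-Rabee, S. Mitra, and A. Wibisono. Tail-sensitive KL and R\'enyi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019, 2026.
\bibitem{carlen} E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 101, 1991.
\bibitem{cv} Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313, 2019.
\bibitem{deimling} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{cld} T. Dockhorn, A. Vahdat, and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. \emph{ICLR}, 2022.
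\bibitem{lfm} S. Du, J. Zhang, and Y. Li. Lagrangian flow matching: A least-action framework for principled path design. arXiv:2605.15419, 2026.
\bibitem{duane} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195, 1987.
\bibitem{gy} I. M. Gel'fand and A. M. Yaglom. Integration in functional spaces and its applications in quantum physics. \emph{J. Math. Phys.}, 1, 1960.
\bibitem{hxj} P. Holderrieth, Y. Xu, and T. Jaakkola. Hamiltonian score matching and generative flows. \emph{NeurIPS}, 2024. arXiv:2410.20470.
\bibitem{hopf} E. Hopf. Closed surfaces without conjugate points. \emph{Proc. Natl. Acad. Sci. USA}, 34, 1948.
\bibitem{lst} Y. T. Lee, R. Shen, and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.
\bibitem{lmw} J. Liang, S. Mitra, and A. Wibisono. Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of $\Phi$-mutual information. arXiv:2402.17067, 2024.
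\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{mazur} P. Mazur. Non-ergodicity of phase functions in certain systems. \emph{Physica}, 43, 1969.
\bibitem{msww} S. Mitra, V. Srinivasan, X. Wang, and A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
\bibitem{neal} R. M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, 2011.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{souveton} V. Souveton. Riemannian neural Hamiltonian flows: From interpretable potentials to exact surrogate sampling. arXiv:2609.21647, 2026.
\bibitem{stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2, 1959.
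\bibitem{tsm} P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439, 2026.
\end{thebibliography}

\appendix

\section{Three Lemmas on the Reversal Map}\label{app:lemmas}
We write $DX_x=\partial_vX_x$ and denote open balls by $B(x,r)$. We use two standard topological facts. A proper $C^1$ local diffeomorphism of $\R^d$ is a covering map, and hence a diffeomorphism. A continuous map from a ball centered at $0$ to $\R^d$ that is odd and nonvanishing on the boundary has odd degree (Borsuk's theorem, see \cite{deimling}).

\subsection{Bounded densities exclude critical points}
\begin{lemma}\label{lem:caustic}
Let $X:\R^d\to\R^d$ be $C^1$. If the image of $\gamma$ under $X$ has a bounded density near $X(v)$, then $DX(v)$ is invertible.
\end{lemma}
\begin{proof}
Suppose that $DX(v)$ is singular. As $\varepsilon\to0$, the set $X(B(v,\varepsilon))$ lies within distance $o(\varepsilon)$ of a disc of radius $O(\varepsilon)$ in a hyperplane. This neighborhood of the disc has volume $o(\varepsilon^d)$. Hence $\gamma(B(v,\varepsilon))=o(\varepsilon^d)$, which is false.
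\end{proof}

\subsection{Location and velocity are exchanged}
\begin{lemma}\label{lem:exchange}
Let $F$ be Lipschitz, and suppose that $b:=\sup_y|X_y(0)|<\infty$. Then, for all $x,v$,
\begin{equation}\label{eq:exchange}
|W_x(v)|\le\kappa(|x|+b),\qquad |v|\le\kappa(|X_x(v)|+b).
\end{equation}
Moreover, $X_x$ is a diffeomorphism of $\R^d$ whenever $P_T(x,\cdot)$ has a locally bounded density.
\end{lemma}
\begin{proof}
Let $g(a)=W_a(0)$. Since $\sigma$ is a $\kappa$-Lipschitz involution,
\[
|a-a'|\le\kappa|\sigma(a,0)-\sigma(a',0)|\le\kappa\big(2b+|g(a)-g(a')|\big).
\]
Such a coarse embedding is surjective, by the following standard argument. Fix $u\in\R^d$ and choose $R$ with $R/\kappa-2b>|u-g(0)|$. On the sphere $|a|=R$, deform $g(a)-u$ linearly to $g(a)-g(0)$, and then through $g(a)-g(-ta)$, $0\le t\le1$, to the odd map $g(a)-g(-a)$. By the displayed inequality, no map in this homotopy vanishes on the sphere. So $g-u$ has odd degree and has a zero in the ball.

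Given $(x,v)$, choose $a$ with $g(a)=v$. Then $\sigma(X_a(0),v)=(a,0)$. Comparing the second components of $\sigma(x,v)$ and $\sigma(X_a(0),v)$ gives $|W_x(v)|\le\kappa|x-X_a(0)|$, which implies the first bound. Applying it at the point $\sigma(x,v)$ gives the second. The second bound makes $X_x$ proper, so the last claim follows from Lemma~\ref{lem:caustic}.
\end{proof}

\subsection{Particles from infinity produce Gaussian densities}
\begin{lemma}\label{lem:blowup}
Let $F$ be Lipschitz with $\sup_y|X_y(0)|<\infty$. Let $\Omega$ be an open ball and let $V:\R^d\to\R$ be continuous. Assume that
\begin{enumerate}
\item[(i)] for every $x\in\Omega$, the law $P_T(x,\cdot)$ has a locally bounded density;
\item[(ii)] for every $y\in\R^d$, the restriction of $P_T(y,\cdot)$ to $\Omega$ is $\theta(y)e^{-V(x)}dx$ for some $\theta(y)>0$.
\end{enumerate}
Then $V$ agrees on $\Omega$ with a strictly convex quadratic polynomial.
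\end{lemma}
\begin{proof}
\emph{Step 1: Inverse maps.} By Lemma~\ref{lem:exchange}, $X_x$ is bijective for $x\in\Omega$. Since $\sigma$ is an involution, $X_y(w)=x$ holds exactly when $w=W_x(v)$ for some $v$ with $X_x(v)=y$. Consequently, for every $y\in\R^d$, each $x\in\Omega$ has exactly one preimage $\chi_y(x)$ under $X_y$. By \eqref{eq:exchange}, $\chi_y(x)$ is bounded uniformly in $y\in\R^d$ and $x\in\Omega$.

By (ii) and Lemma~\ref{lem:caustic}, $\chi_y$ is $C^1$. The change of variables formula gives
\[
\gamma(\chi_y(x))\,|\det D\chi_y(x)|=\theta(y)e^{-V(x)},\qquad x\in\Omega .
\]
As $P_T(y,\Omega)\le1$, the function $\theta$ is bounded above, and therefore so is $|\det D\chi_y|$. All singular values of $D\chi_y$ are at least $1/\kappa$, because $X_y$ is $\kappa$-Lipschitz. It follows that they are also bounded above, and that $\theta$ is bounded below by a positive constant. In particular, the maps $\chi_y$ are uniformly Lipschitz on $\Omega$.

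\emph{Step 2: A limit map.} Fix $x_*\in\Omega$ and a unit vector $e$. Put
\[
(y_n,w_n)=\sigma(x_*,-ne),\qquad f_n=F(y_n)/n .
\]
The sequence $w_n$ is bounded by \eqref{eq:exchange}. Also $|y_n|=O(n)$, so $f_n$ is bounded. From $\sigma(y_n,w_n)=(x_*,-ne)$ we obtain
\[
|X_{y_n}(w)-x_*|\le\kappa|w-w_n|,\qquad |W_{y_n}(w)+ne|\le\kappa|w-w_n| .
\]
Dividing \eqref{eq:shift} by $n$ now yields
\begin{equation}\label{eq:direction}
DX_{y_n}(w)f_n=e+O\big((1+|w|)/n\big).
\end{equation}
By the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $X_{y_n}\to X$ locally uniformly, $\chi_{y_n}\to\chi$ uniformly on $\Omega$, $f_n\to f$, and $\theta(y_n)\to\theta_*>0$. Integrating \eqref{eq:direction} along lines gives
\begin{equation}\label{eq:translation}
X(w+sf)=X(w)+se\qquad(w\in\R^d,\ s\in\R).
\end{equation}
In particular, $f\ne0$. Two further properties pass to the limit: $\chi(X(w))=w$ whenever $X(w)\in\Omega$, and the image of $\gamma$ under $X$ has density $\theta_*e^{-V}$ on $\Omega$.

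\emph{Step 3: The density along lines.} Let $g$ be continuous, with both $g$ and $g(\cdot-se)$ compactly supported in $\Omega$. By \eqref{eq:translation},
\begin{align*}
\theta_*\int g(x)e^{-V(x+se)}dx
&=\int g(X(w)-se)\,\gamma(w)\,dw=\int g(X(w))\,\gamma(w+sf)\,dw\\
&=\theta_*\int g(x)\,e^{-sf\cdot\chi(x)-s^2|f|^2/2}\,e^{-V(x)}dx .
\end{align*}
By continuity, whenever $x$ and $x+se$ lie in $\Omega$,
\[
V(x+se)=V(x)+s\,f\cdot\chi(x)+\tfrac12s^2|f|^2 .
\]
Thus the distributional derivative $\partial_e^2V$ is a positive constant on $\Omega$. This holds for every unit vector $e$, so by polarization the Hessian of $V$ is constant and positive definite on $\Omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
\subsection{Affine forces}\label{app:affine}
Let $F(x)=-Ax+c$. Then $X_x(v)=\cos(T\sqrt A)x+X_0(v)$, where $\cos(T\sqrt z)$ is understood as an entire function of $z$. A probability measure is never invariant under a nonzero translation. Hence the flow forgets a nonempty open set if and only if $\cos(T\sqrt A)=0$, and in that case it forgets $\R^d$.

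The zeros of $\cos(T\sqrt z)$ are the numbers $((k+\frac12)\pi/T)^2$ for $k=0,1,\dots$, and they are simple. So $\cos(T\sqrt A)=0$ exactly when $A$ is diagonalizable with eigenvalues among these numbers. Such an $A$ is invertible, and we take $\bar x=A^{-1}c$. This proves (2)$\Rightarrow$(1), and it reduces (1)$\Rightarrow$(2) to showing that $F$ is affine.

\subsection{(1) implies that the prior is Gaussian}
Suppose that $P_T(x,\cdot)=q$ for all $x$. Choose $R$ such that $B(0,R)$ has mass greater than $\frac12$ under both $\gamma$ and $q$. For every $y$, there is then some $w\in B(0,R)$ with $X_y(w)\in B(0,R)$. Thus $\sup_y|X_y(0)|\le(1+\kappa)R$, and Lemma~\ref{lem:exchange} applies.

Let $x$ be uniform on the unit ball and let $v\sim\gamma$ be independent of it. Since $\sigma$ preserves volume, $(y,w)=\sigma(x,v)$ has a bounded density. By \eqref{eq:exchange}, $w$ is bounded. Integrating out $w$ shows that $q$, the law of $y$, has a bounded density.

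By Lemma~\ref{lem:exchange}, every $X_x$ is therefore a diffeomorphism. So $q$ has a positive continuous density $e^{-V}$, and
\begin{equation}\label{eq:jac}
|\det DX_x(v)|=\gamma(v)\,e^{V(X_x(v))}.
\end{equation}
Lemma~\ref{lem:blowup} applies to every ball, with $\theta=1$. Hence $V$ is a quadratic polynomial on $\R^d$.

\subsection{(1) implies that the force is affine}
Let $\Gamma(x,v)=(x,X_x(v))$ and $(y,w)=\sigma(x,v)$. Then $\Gamma(\sigma(x,v))=(y,x)$, which is $\Gamma(x,v)$ with its components interchanged. Taking Jacobian determinants gives $|\det DX_y(w)|=|\det DX_x(v)|$. By \eqref{eq:jac}, this means that
\[
E(x,v):=V(x)+\tfrac12|v|^2\qquad\text{satisfies}\qquad E\circ\sigma=E .
\]
Together with \eqref{eq:inv}, it follows that $E(\varphi_s(\sigma z))=E(\varphi_{-s}(z))$ for all $s$ and $z$.

Put $\delta=F+\nabla V$, which is $C^1$ and Lipschitz. Along a trajectory, the first derivative of $E$ is $v\cdot\delta(x)$ and the second is $F(x)\cdot\delta(x)+v^\top D\delta(x)v$. Equality of the second derivatives at $s=0$ gives
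\begin{equation}\label{eq:second}
F(x)\cdot\delta(x)+v^\top D\delta(x)\,v=F(y)\cdot\delta(y)+w^\top D\delta(y)\,w .
\end{equation}
Fix $x,x'$ and a unit vector $e$. Let $(y,w)=\sigma(x,\lambda e)$ and $(y',w')=\sigma(x',\lambda e)$. As $\lambda\to\infty$, we have $|w|+|w'|=O(1)$ by \eqref{eq:exchange}, while $|y|=O(\lambda)$ and $|y-y'|\le\kappa|x-x'|$. Since $F$ and $\delta$ are Lipschitz,
\[
F(y)\cdot\delta(y)-F(y')\cdot\delta(y')=O(\lambda).
\]
Subtracting the two instances of \eqref{eq:second} gives $\lambda^2e^\top(D\delta(x)-D\delta(x'))e=O(\lambda)$. Thus the symmetric part of $D\delta$ is constant.

Because $V$ is quadratic, the symmetric part $\Sigma$ of $DF$ is constant as well. The classical identity
\[
\partial_j\partial_kF_i=\partial_j\Sigma_{ik}+\partial_k\Sigma_{ij}-\partial_i\Sigma_{jk},
\]
valid in distributions, shows that $F$ is affine. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
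Since a locally constant Hessian on a connected set is constant, we may assume that $\Omega=B(x_*,2r)$. Let $q$ be the common value of $P_T(x,\cdot)$ for $x\in\Omega$.

\paragraph{Step 1: Reciprocity.} The measure $e^{-U(x)}\gamma(v)\,dx\,dv$ is invariant under $\sigma$. Let $g\in C_c(\Omega)$ and $f\in C_c(\R^d)$. Integrating $g(x)f(X_x(v))$ against this measure and substituting $(x,v)=\sigma(y,w)$ gives
\[
\Big(\int g\,e^{-U}dx\Big)\Big(\int f\,dq\Big)=\int f(y)\,(P_Tg)(y)\,e^{-U(y)}dy ,
\]
where $(P_Tg)(y)=\int g(X_y(w))\gamma(dw)$ is bounded and continuous. Choose $g_0\ge0$ in $C_c(\Omega)$ with $\int g_0e^{-U}=1$, and put $\theta=P_Tg_0$. Then $q=\theta e^{-U}dy$. For general $g$ it follows that $P_Tg=\theta\int ge^{-U}$ almost everywhere, and hence everywhere by continuity. We have shown that $q$ has a locally bounded density and that
\begin{equation}\label{eq:recip}
P_T(y,\cdot)|_\Omega=\theta(y)e^{-U(x)}dx\qquad\text{for every }y\in\R^d .
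\end{equation}
The function $\theta$ is continuous, nonnegative and not identically zero.

\paragraph{Step 2: The case of a bounded Hessian.} Suppose that $\deg U_0\le2$, so that $F$ is Lipschitz. Fix $y$ with $\theta(y)>0$, and set
\[
\mathcal A=X_y^{-1}(B(x_*,r)),\qquad \mathcal A'=X_y^{-1}(\Omega),\qquad \rho=r/\kappa .
\]
By \eqref{eq:recip}, $\gamma(\mathcal A)>0$ and $\gamma(\mathcal A')=c_1\gamma(\mathcal A)$, where $c_1$ does not depend on $y$. Choose $M\ge2\rho$, also independent of $y$, such that $2^{1-d}e^{\rho M-\rho^2/2}>c_1$.

We claim that $\mathcal A$ contains a point $w$ with $|w|\le M$. Otherwise the map $\tau(w)=w-\rho w/|w|$ is injective on $\mathcal A$ and has Jacobian $(1-\rho/|w|)^{d-1}\ge2^{1-d}$ there. It maps $\mathcal A$ into $\mathcal A'$, since $X_y$ is $\kappa$-Lipschitz. Moreover, $\gamma(\tau(w))=e^{\rho|w|-\rho^2/2}\gamma(w)$. Therefore
\[
\gamma(\mathcal A')\ge\gamma(\tau(\mathcal A))\ge2^{1-d}e^{\rho M-\rho^2/2}\gamma(\mathcal A)>c_1\gamma(\mathcal A),
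\]
a contradiction.

For the point $w$ just found, $B(w,\rho)\subseteq\mathcal A'$. Hence $\theta(y)\int_\Omega e^{-U}=\gamma(\mathcal A')$ is at least a positive constant independent of $y$. So $\theta$ takes values in $\{0\}\cup[c_2,\infty)$ for some $c_2>0$. Since $\theta$ is continuous and not identically zero, $\theta\ge c_2$ on all of $\R^d$.

The claim consequently holds for every $y$, and it gives $\sup_y|X_y(0)|\le|x_*|+r+\kappa M$. All hypotheses of Lemma~\ref{lem:blowup} hold with $V=U$. Thus $U$ is a strictly convex quadratic on $\Omega$.

\paragraph{Step 3: Higher degree is impossible.} By Step 1 and Lemma~\ref{lem:caustic}, $DX_{x_*}(v)$ is invertible for every $v$. Along the trajectory from $(x_*,v)$, consider the quadratic form
\[
Q_v(\eta)=\int_0^T\big(|\dot\eta|^2-\eta^\top\nabla^2U(x_t)\eta\big)\,dt,\qquad \eta\in H_0^1([0,T];\R^d).
\]
The associated Dirichlet operator has discrete spectrum, and its eigenvalues depend continuously on $v$. Its kernel consists of the solutions of $\ddot\eta=-\nabla^2U(x_t)\eta$ that vanish at both endpoints. Such a solution has $\eta(T)=DX_{x_*}(v)\dot\eta(0)$, so the kernel is trivial. The number of negative eigenvalues is therefore finite and independent of $v$.

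Suppose that $m=\deg U_0\ge3$, and let $\bar U$ be the homogeneous part of $U_0$ of degree $m$. Since $U_0$ is bounded below, $m$ is even and $\bar U\ge0$. Let $e$ maximize $\bar U$ on the unit sphere. Then $a:=\bar U(e)>0$ and $\nabla\bar U(e)=mae$.

Take $v=\lambda^{m/2}e$ and write $x_t=\lambda\,\xi_\lambda(\lambda^{m/2-1}t)$. The curve $\xi_\lambda$ solves Newton's equation for the potential $U_\lambda(\xi)=\lambda^{-m}U(\lambda\xi)$, with initial condition $(x_*/\lambda,e)$. As $\lambda\to\infty$, $U_\lambda\to\bar U$ in $C^2_{\mathrm{loc}}$. Hence $\xi_\lambda(s)\to u(s)e$ on bounded time intervals, where
\[
u''=-ma\,u^{m-1},\qquad u(0)=0,\qquad u'(0)=1 .
\]
The function $u$ is periodic. Thus $k(s):=e^\top\nabla^2\bar U(u(s)e)\,e=m(m-1)a\,u(s)^{m-2}$ is periodic with positive mean $\bar k$.

Let $\phi(s)=\sin(\pi s/\ell)$ on $[0,\ell]$, extended by zero. As $\ell\to\infty$,
\[
\int(\phi'^2-k\phi^2)\,ds=-\tfrac12\bar k\ell+o(\ell).
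\]
Fix a multiple $\ell$ of the period for which this is negative, and fix any integer $N$. In rescaled time, $Q_v$ is a positive multiple of $\int(|\eta'|^2-\eta^\top\nabla^2U_\lambda(\xi_\lambda)\eta)\,ds$ over $[0,\lambda^{m/2-1}T]$. For large $\lambda$, it is negative on each of the functions $\phi(s-j\ell)e$, $0\le j<N$. Their supports have disjoint interiors, so there are at least $N$ negative eigenvalues. As $N$ is arbitrary, this is a contradiction. \qed

\section{Proofs of Corollaries~\ref{cor:hmc} and~\ref{cor:stable}}\label{app:cor}
\paragraph{Corollary~\ref{cor:hmc}.} Independence means that $P_T(x,\cdot)=p$ for almost every $x$. By weak continuity in $x$, this holds for every $x$. Theorem~\ref{thm:local} with $\Omega=\R^d$ shows that $U$ is quadratic. If $U$ is analytic and one ball is forgotten, then $U$ is quadratic on that ball and hence everywhere. Appendix~\ref{app:affine} gives the condition on $T$ and both converses. \qed

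\paragraph{Corollary~\ref{cor:stable}.} Otherwise there are counterexamples $(U_n,T_n)$ with $\varepsilon_n\to0$, normalized by $U_n(0)=0$. Along a subsequence, $U_n\to U$ in $C^2_{\mathrm{loc}}$ and $T_n\to T\in[0,T_0]$, and $U$ has bounded Hessian. The flows converge pointwise, so the terminal laws converge weakly. Testing against bounded continuous functions shows that the limit flow forgets $\Omega$ at time $T$. In particular, $T>0$. By Theorem~\ref{thm:local}, $\nabla^2U$ is constant on $\Omega$. This contradicts the uniform convergence of $\nabla^2U_n$ on $\Omega$. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
Choose $L'$ with $\nabla^2U\succeq-L'\mathbf I_d$. The potential grows at most quadratically and its gradient at most linearly, so $h(p)$ and $J=J(p)$ are finite. Integration by parts gives $J=\E_p\nabla^2U\preceq L\mathbf I_d$. Also $J\succ0$, since a probability density cannot be constant along a direction. Thus $0<\alpha_iT<\pi$.

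Put $M(t)=\nabla^2U(x_t)$. By stationarity, $\E M(t)=J$ for every $t$. Furthermore, $DX_{x_0}(v_0)=S(T)$, where
\[
\ddot S=-M(t)S,\qquad S(0)=0,\qquad \dot S(0)=\mathbf I_d .
\]

\paragraph{Concavity of the Jacobi determinant.} We claim that $\det S(T)$ is bounded above and below by positive constants, and that
\begin{equation}\label{eq:concave}
\E\log\det S(T)\le\sum_{i=1}^d\log\frac{\sin(\alpha_iT)}{\alpha_i}.
\end{equation}
Let $\epsilon=T/n$, and define
\[
S_0=0,\qquad S_1=\epsilon\mathbf I_d,\qquad S_{j+1}=\big(2\mathbf I_d-\epsilon^2M(j\epsilon)\big)S_j-S_{j-1}.
\]
This is the leapfrog scheme for a linear equation with continuous coefficients, so $S_n\to S(T)$ as $n\to\infty$.

Let $\mathsf B_n[M]$ be the symmetric block tridiagonal matrix with diagonal blocks $2\mathbf I_d-\epsilon^2M(j\epsilon)$ for $1\le j<n$, and off-diagonal blocks $-\mathbf I_d$. Then
\[
\mathsf B_n[L\mathbf I_d]\preceq\mathsf B_n[M]\preceq\mathsf B_n[-L'\mathbf I_d].
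\]
The smallest eigenvalue of the left side is $2-2\cos(\pi/n)-LT^2/n^2$. It is positive for large $n$, because $LT^2<\pi^2$. By induction, the pivots in block Gaussian elimination of $\mathsf B_n[M]$ are $S_{j+1}S_j^{-1}$. Therefore
\[
\det S_n=\epsilon^d\det\mathsf B_n[M].
\]
Applied to the two constant potentials, this identity and the matrix inequalities bound $\det S_n$ above and below by positive constants, uniformly over trajectories and large $n$.

The map $M\mapsto\mathsf B_n[M]$ is affine, and $\log\det$ is concave on positive definite matrices. Jensen's inequality gives
\[
\E\log\det S_n\le\log\big(\epsilon^d\det\mathsf B_n[J]\big).
\]
For the constant potential $J$, the solution at time $T$ is $J^{-1/2}\sin(TJ^{1/2})$. Letting $n\to\infty$ and using bounded convergence proves \eqref{eq:concave}.

\paragraph{The information bound.} Each $X_x$ is a local diffeomorphism. By the area formula, $P_T(x,\cdot)$ has the density
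\[
k(x,y)=\sum_{v:\,X_x(v)=y}\frac{\gamma(v)}{\det DX_x(v)} .
\]
In particular, $k(x_0,x_T)\ge\gamma(v_0)/\det S(T)$. Since $x_T\sim p$,
\[
I(x_0;x_T)=\E\log\frac{k(x_0,x_T)}{p(x_T)}\ge h(p)-\frac d2\log(2\pi e)-\E\log\det S(T).
\]
Inserting \eqref{eq:concave} and $\sum_i\log\alpha_i=\frac12\log\det J$ gives \eqref{eq:memory}. If $p$ is Gaussian, then $M(t)=J$ and $X_x$ is an affine bijection, so both inequalities used above are equalities. \qed

\section{Proofs of Propositions~\ref{prop:long} and~\ref{prop:time}}\label{app:beyond}
\paragraph{Proposition~\ref{prop:long}.} Suppose that $q$ exists. Stationarity and dominated convergence give $q=p$. Let $f=\arctan U-\E_p\arctan U$. For the stationary flow, $\E[f(x_0)f(x_t)]\to0$. By von Neumann's ergodic theorem, the time average of this correlation converges to the squared norm of the projection of $f$ onto the flow-invariant functions in $L^2(p\otimes\gamma)$. So $f$ is orthogonal to $\arctan H$.

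However, $f(x)$ and $\int\arctan(U(x)+\frac12|v|^2)\gamma(dv)$ are strictly increasing functions of the nonconstant random variable $U(x)$. Their covariance is positive, which is a contradiction. \qed

\paragraph{Proposition~\ref{prop:time}.} Let $L$ bound $\|D_xF\|$. Let $x^n_t(v)$ be the trajectory from $(ne_1,v)$, where $e_1$ is a unit vector. The curves $a_n(t)=x^n_t(0)/n$ satisfy $|\ddot a_n|\le L|a_n|+O(1/n)$. By Gr\"onwall's inequality and compactness, a subsequence converges in $C^1$ to a curve $a$ with $|a(0)|=1$ and $|\ddot a|\le L|a|$ almost everywhere. Gr\"onwall's inequality also shows that $(a,\dot a)$ never vanishes, so $a$ has finitely many zeros. Hence $|x^n_t(0)|\to\infty$ for all but finitely many $t$.

For fixed $v$, the difference $x^n_t(v)-x^n_t(0)$ is uniformly bounded. The hypothesis on $D_xF$ and dominated convergence therefore give
\[
\int_0^T\|D_xF(x^n_t(v),t)-D_xF(x^n_t(0),t)\|\,dt\to0 .
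\]
By the variational equation, $\partial_vx^n_T(v)-\partial_vx^n_T(0)\to0$, and both matrices are uniformly bounded. Along a further subsequence, $\partial_vx^n_T(0)\to S$. Integrating along the segment from $0$ to $v$ gives $x^n_T(v)-x^n_T(0)\to Sv$ for every $v$.

If $x^n_T(0)$ is unbounded, the terminal laws escape every compact set along a subsequence, and their total variation distance from $q$ tends to $1$. Otherwise, a subsequence of the terminal laws converges weakly to a Gaussian $\mathcal N(c,SS^\top)$. The claim then follows from the lower semicontinuity of total variation. \qed

\end{document}
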